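\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\textbf{\alph*}),leftmargin=*,itemsep=1pt,topsep=2pt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\T}{\top}
\newcommand{\xh}{\hat{x}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A Separation Principle for Stabilization\\ from Bilinear Observations}
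\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear system whose observation matrix depends affinely on the control input. The LQG controller, which feeds the Kalman estimate to the LQR gain, is known to be sub-optimal here, and it steers the input toward values at which the state may be unobservable. We prove that it nevertheless stabilizes unstable plants of any dimension, with no probing, under an algebraic condition on the gain. For a broad class of controllable plants and almost every cost, it stabilizes whenever any policy does. All moments of the state stay bounded, and the tails are of log-normal type, which is sharp. For purely bilinear observations, its cost is within a constant factor of the optimum, uniformly over all noise levels, if and only if the spectral radius of the plant differs from one. Observability is also not sufficient: we give a system whose observation matrix is invertible for every input, and on which the LQG controller diverges exponentially.
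\end{abstract}

\section{Introduction}
Some sensors respond only while the system is being actuated. A thermal reading of a circuit, for instance, measures the product of an applied voltage and an unknown current \cite{tutorial}. Linear dynamics with \emph{bilinear} observations are a basic model of this situation. A regulator for such a system works against its own sensor: as it succeeds, the input becomes small, and the measurements may lose all information.

Sattar, Choi, Jedra, Fazel and Dean \cite{source} formulated quadratic control for this model and proved that the separation principle fails: a Kalman filter followed by the LQR gain is not optimal. They also raised a more basic concern. This controller can lose observability and let the estimation error grow, as it does in their double integrator experiment. They suggested that a random initial estimate might prevent degenerate behavior, but noted the difficulty of excluding it in general. Does the controller obtained by separation stabilize the system at all?

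We show that it does, far more often than observability would suggest. Information that reduces the filter covariance must reappear as random motion of the estimate, and hence of the input. When the covariance is large, a small input therefore tends to produce a much larger one, and the loop generates its own probing signal. The difficulty is that the filter, the excitation and the observability are all coupled. The noise entering the estimate is degenerate, it vanishes when the observation matrix does, and its direction depends on an unbounded covariance matrix. Large inputs are a second danger, because they amplify process noise in the measurement.

The closest earlier work is by Maynard-Zhang et al.\ \cite{gaps}. For scalar, open-loop stable plants, they observe that the estimate evolves multiplicatively, and they give thresholds below which it dies out and above which it remains informative. This scalar amplification is the starting point of our analysis. Stability is not at issue in their setting, whereas we treat unstable plants in any dimension. Cao et al.\ \cite{mpc} propose a belief-space receding horizon controller and leave its closed-loop stability open. See \cite{tutorial} for a survey.

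In deterministic nonlinear control, the classical separation theorems assume observability for all inputs \cite{teelpraly,atassi}. Without it, the usual remedy is to modify the feedback by time variation, switching or perturbation \cite{coron,shimteel,brivadis,templates}. Kalman filters with random observation matrices are well understood when those matrices are exogenous \cite{bougerol,sinopoli}, which ours are not. Excitation that is lost and then regained through instability is known in adaptive control as bursting \cite{anderson}, and has been linked to criticality and heavy tails \cite{patzelt}. Our use of negative moments to prove repulsion from a degenerate set follows the theory of stochastic persistence \cite{benaim}.

\emph{Contributions:} (i) We give an algebraic condition on the feedback gain under which all closed-loop moments are bounded, and we determine the order of the tails. (ii) We deduce a separation principle for stability: for a broad class of plants and almost every cost, the LQG controller stabilizes if and only if some policy does. (iii) We prove that randomizing the initial estimate works. (iv) For purely bilinear observations, we determine exactly when separation loses only a constant factor over all noise levels. (v) We show that observability for every input does not imply stability. The same example disproves Proposition~1 of \cite{source}.

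\section{Preliminaries and Problem Setting}
\emph{Notations:} $\norm{\cdot}$ is the Euclidean or spectral norm, $\rho(\cdot)$ is the spectral radius, and $e_k$ is the $k$-th coordinate vector. An eigenvalue $\alpha$ is \emph{unstable} if $|\alpha|\ge1$. Eigenvectors may be complex, and subspaces are complexified when needed. We write $E_+$ and $E_-$ for the unstable and stable spectral subspaces of $A$, and $\Pi$ for the projection onto $E_-$ along $E_+$.

\subsection{Quadratic Control from Bilinear Observations}
As in \cite{source}, the state $x_t\in\R^n$, input $u_t\in\R^p$ and output $y_t\in\R^m$ satisfy
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=C(u_t)x_t+z_t,
\end{equation}
where $C(u):=C_0+D(u)$ and $D(u):=\sum_{k=1}^p(u)_kC_k$. An admissible policy chooses $u_t$ as a measurable function of $\Ic_t:=(u_0,y_0,\dots,u_{t-1},y_{t-1})$. We write $\E_t:=\E[\,\cdot\mid\Ic_t]$. The average cost of a policy is
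\[
J:=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\big[x_t^\T Qx_t+u_t^\T Ru_t\big],
\]
and $J^\star$ is its infimum over admissible policies. We also consider the problem with horizon $T$ and terminal weight $Q_f$. The following is assumed throughout.

\begin{assumption}\label{as:main}
(i) The variables $x_0\sim\Nc(\xh_0,\Sigma_0)$, $w_t\sim\Nc(0,\Sigma_w)$ and $z_t\sim\Nc(0,\Sigma_z)$ are independent. (ii) The matrices $\Sigma_0,\Sigma_w,\Sigma_z,Q,Q_f,R$ are positive definite. (iii) $A$ is invertible.
\end{assumption}
Part (iii) holds whenever $A$ is obtained by sampling a linear differential equation.

\subsection{State Estimation and Separated Controllers}
Let $H_t:=C(u_t)$ and $\Sigma_t^+:=(\Sigma_t^{-1}+H_t^\T\Sigma_z^{-1}H_t)^{-1}$. The Kalman filter is
\begin{equation}\label{eq:kf}
\begin{aligned}
\xh_{t+1}&=A\xh_t+Bu_t+G_t\xi_t,\\
\Sigma_{t+1}&=A\Sigma_t^+A^\T+\Sigma_w=A\Sigma_tA^\T-G_tG_t^\T+\Sigma_w,
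\end{aligned}
\end{equation}
where
\[
G_t:=A\Sigma_tH_t^\T(H_t\Sigma_tH_t^\T+\Sigma_z)^{-1/2},\qquad
\xi_t:=(H_t\Sigma_tH_t^\T+\Sigma_z)^{-1/2}(y_t-H_t\xh_t).
\]
Under every admissible policy, $x_t\mid\Ic_t\sim\Nc(\xh_t,\Sigma_t)$ \cite[Lemma 1]{source}. Hence $\xi_t$ is standard Gaussian and independent of $\Ic_t$. The matrices $G_t$ and $\Sigma_{t+1}$ are $\Ic_t$-measurable.

\begin{definition}[Separated controller]
A \emph{separated controller} is a policy $u_t=L_t\xh_t$ with deterministic gains $L_t$. It is \emph{stable} if $\sup_t\E[\norm{x_t}^q+\norm{u_t}^q+\norm{\Sigma_t}^q]<\infty$ for every $q\ge1$.
\end{definition}
We write $F_t:=A+BL_t$ and $\Psi_{s,t}:=F_{s-1}\cdots F_t$, with $\Psi_{t,t}=I$. When $(A,B)$ is stabilizable, the \emph{LQG controller} is the separated controller with the constant LQR gain
\begin{equation}\label{eq:lqr}
L=-(R+B^\T XB)^{-1}B^\T XA,\qquad X=Q+A^\T X(A+BL),\qquad X\succ0 .
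\end{equation}
Its average cost is denoted by $J^{\rm LQG}$. The matrix $F:=A+BL=(I+BR^{-1}B^\T X)^{-1}A$ is invertible, and $\rho(F)<1$. The \emph{finite-horizon LQG controller} uses the gains of the Riccati recursion started at $Q_f$. These depend only on $T-t$ and converge to $L$ as $T-t\to\infty$ \cite{bertsekas}.

If $C_0=0$ and $\xh_0=0$, every separated controller applies $u_t=0$ forever, as noted in \cite{source}. We call the prior \emph{nondegenerate} in every other case, that is, when $C_0\ne0$ or $\xh_0\neq0$.

\section{Main Results}
\subsection{Stability by Self-Excitation}
The input can affect the observation matrix only in the output directions $\Yc:=\operatorname{im}C_1+\dots+\operatorname{im}C_p$. The directions orthogonal to $\Yc$ form an ordinary linear sensor. The unstable states that this sensor misses form the $A$-invariant subspace
\[
\Hc:=\{v\in E_+:\ C_0A^jv\in\Yc\ \text{ for all }j\ge0\}.
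\]
We write $A_\Hc$ for the restriction of $A$ to $\Hc$. If $C_0=0$, then $\Hc=E_+$.

\begin{definition}[Self-exciting gains]\label{def:se}
The gains $(L_t)$ are \emph{self-exciting} if there are constants $M,\delta>0$, $f\in(0,1)$ and an integer $\nu\ge1$ with the following properties. For all $s\ge t\ge0$, we have $\norm{L_t},\norm{F_t^{-1}}\le M$, $\norm{\Psi_{s,t}}\le Mf^{s-t}$, and
\begin{equation}\label{eq:se}
\max_{0\le j<\nu}\norm{D(L_{t+j}\Psi_{t+j,t}\,g)A^jv}\ge\delta\norm g\norm v\qquad\text{for all }g\in\R^n,\ v\in\Hc .
\end{equation}
\end{definition}
For a constant gain, compactness reduces \eqref{eq:se} to the following: for all nonzero $g\in\R^n$ and $v\in\Hc$, the sequence $D(LF^jg)A^jv$ is not identically zero. This condition does not involve the noise. Nor does it ask for persistent excitation, since the inputs $LF^jg$ decay geometrically.

\begin{theorem}[Stability and tails]\label{thm:main}
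Consider a separated controller with self-exciting gains and a nondegenerate prior.
\begin{enumerate}
\item The controller is stable. There is a constant $K$, depending on the gains only through $M,f,\delta,\nu$, such that
\[
\sup_{t\ge0}\E\big[\norm{x_t}^q+\norm{u_t}^q+\norm{\Sigma_t}^q\big]\le\exp(Kq^2)\qquad\text{for all }q\ge1 .
\]
In particular, $\sup_t\Pb(\norm{x_t}>r)\le\exp(-(\log r)^2/(4K))$ for $r\ge\exp(2K)$.
\item Suppose $Av=\alpha v$ and $C_0v=0$ for some $v\ne0$ and $|\alpha|>1$. Then there is $K'$ such that
$\liminf_{t\to\infty}\Pb(\norm{x_t}>r)\ge\exp(-K'(\log r)^2)$ for all large $r$.
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:pf1}. There is no restriction on $\rho(A)$ or on the size of the noise. This differs from filtering with randomly lost measurements, where a sufficiently unstable plant has unbounded mean covariance \cite{sinopoli}. Part (b) shows that the bursts of estimation error are real: the state has no uniformly bounded exponential moment. The degenerate prior can be handled as suggested in \cite{source}.

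\begin{corollary}[Random initialization]\label{cor:rand}
Let the gains be self-exciting and let $\xh_0$ be arbitrary. If the filter is started at $(\zeta,\Sigma_0)$, where $\zeta\sim\Nc(\xh_0,\Sigma_0)$ is drawn independently of everything else, then the closed loop is stable.
\end{corollary}

\subsection{The Separation Principle for Stability}
Self-exciting gains are plentiful. Let $\bar C$ be the matrix obtained by stacking $C_1,\dots,C_p$.

\begin{proposition}[Sufficient conditions]\label{prop:gains}
Suppose $(A,B)$ is stabilizable and $(A_\Hc,\bar C)$ is observable.
\begin{enumerate}
\item Let $p=1$, and suppose no ratio of two distinct unstable eigenvalues of $A$ is a root of unity. Then the LQR gain $L$ is self-exciting whenever $(A,L)$ is observable. If $E_-=\{0\}$, this holds for all $Q,R$.
\item Let $(A,B)$ be controllable, and let $(A_\Hc,D(\bar u))$ be observable for some $\bar u$. Such a $\bar u$ exists if every unstable eigenvalue has geometric multiplicity one. Then the LQR gain is self-exciting for Lebesgue almost every $(Q,R)$.
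\item Every neighborhood of the LQR gain contains a periodic sequence of self-exciting gains.
\end{enumerate}
\end{proposition}

We say that the observation model has \emph{no cross-talk} if
\[
\bar Cv=0\ \text{ and }\ C_0v\in\Yc\quad\Longrightarrow\quad C_0v=0 .
\]
This holds if $C_0=0$, if $C_0\in\operatorname{span}(C_1,\dots,C_p)$, or if the linear and bilinear terms feed different output coordinates. It also holds if $\bar C$ is injective, which is generic when $mp\ge n$. These cases include all three experiments of \cite{source} and the observation model of \cite{gaps}.

\begin{theorem}[Separation principle]\label{thm:sep}
Suppose there is no cross-talk and the prior is nondegenerate. Then the following are equivalent.
\begin{enumerate}
\item Some admissible policy has finite average cost.
\item $(A,B)$ is stabilizable and $(A,[C_0;\bar C])$ is detectable.
\item Some separated controller with periodic gains is stable.
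\end{enumerate}
Suppose also that $(A,B)$ is controllable and that every unstable eigenvalue has geometric multiplicity one (for $p=1$, the former implies the latter). Then these statements are also equivalent to the following.
\begin{enumerate}[start=4]
\item For almost every $(Q,R)$, the LQG controller is stable. For these weights and each $Q_f$, the finite-horizon LQG controller satisfies the bounds of Theorem~\ref{thm:main}(a) on $0\le t\le T$, with $K$ independent of $T$.
\end{enumerate}
\end{theorem}
The proofs are in Sections~\ref{sec:pfprop} and~\ref{sec:pf2}. The controller in (d) computes its gain without any knowledge of the sensor. Yet it stabilizes every plant in this class that an optimal dual controller can stabilize. Section~\ref{sec:exc} shows that ``almost every'' cannot be replaced by ``every''.

\subsection{The Price of Separation}
We next compare the LQG controller with the best nonlinear, history-dependent policy.

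\begin{theorem}[Order-optimality]\label{thm:price}
Let $C_0=0$, $\xh_0\ne0$, $\Sigma_w=\sigma_w^2I$ and $\Sigma_z=\sigma_z^2I$, and suppose the LQR gain is self-exciting. Then
\[
\sup_{\sigma_w,\sigma_z>0}\frac{J^{\rm LQG}}{J^\star}<\infty\qquad\text{if and only if}\qquad\rho(A)\ne1 .
\]
More precisely, there is $K$, depending only on $A,B,C_1,\dots,C_p,Q,R$, such that:
\begin{enumerate}
\item if $\rho(A)>1$, then $(\sigma_w^2+\sigma_z)/K\le J^\star\le J^{\rm LQG}\le K(\sigma_w^2+\sigma_z)$;
\item if $\rho(A)=1$, then $J^{\rm LQG}\ge\sigma_z/K$, whereas $J^\star\to0$ as $\sigma_w\to0$ with $\sigma_z$ fixed;
\item if $\rho(A)<1$, then $\sigma_w^2/K\le J^\star\le J^{\rm LQG}\le K\sigma_w^2$.
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:pf3}. Note that $\sigma_z$ appears to the first power. The loop can sustain its own excitation only when the covariance is at least of order $\sigma_z$. A strictly unstable plant forces every policy to pay this much. A marginally unstable plant with little process noise can instead be tracked by weak deliberate probing, so there the advantage of dual control is unbounded.

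\subsection{Observability Does Not Imply Stability}
The cross-talk hypothesis cannot be dropped from Theorem~\ref{thm:sep} in the following sense: with cross-talk, even full observability does not protect the LQG controller.

\begin{theorem}[Counterexample]\label{thm:counter}
Let $R=1$, $Q=\Sigma_0=\Sigma_w=\Sigma_z=I_2$, $c\ge10^8$, and
\[
A=\begin{bmatrix}2&0\\0&1/2\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad C(u)=\begin{bmatrix}1&cu\\0&1\end{bmatrix}.
\]
Then $J^\star<\infty$. However, for every $\xh_0$, the LQG controller gives $\E\norm{x_t}^2\ge(3/2)^{t-1}$, and almost surely $\norm{\Sigma_t}\ge(3/2)^t$ for all large $t$.
\end{theorem}
The proof is in Section~\ref{sec:pf4}; we have not optimized $c$. A large estimate causes a large input, which buries the first state under the noise of the second.

Proposition~1 of \cite{source} asserts that $\Sigma_t$ is bounded for all inputs whenever $(A,C_0^\perp)$ is observable, where $C_0^\perp$ is the part of $C_0$ orthogonal to $C_1,\dots,C_p$ in the Frobenius inner product. Here $C_0^\perp=I$, so that assertion does not hold as stated. Its proof infers $v^\T U^\T Vv=0$ from $\tr(U^\T V)=0$. The sub-optimality theorems of \cite{source} do not use it.

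\section{Proofs of Main Results}
Multiplying $x$ and $y$ by positive constants preserves self-excitation. In Sections~\ref{sec:aux} and~\ref{sec:pf1} we therefore assume $\Sigma_w\preceq I$ and $\Sigma_z\preceq I$. Since $\Sigma_{t+1}\preceq A\Sigma_tA^\T+I$, the stable part of the covariance is bounded:
\begin{equation}\label{eq:stablepart}
\norm{\Pi\Sigma_t\Pi^\T}\le\norm{A^t\Pi}^2\norm{\Sigma_0}+\sum_{j\ge0}\norm{A^j\Pi}^2 .
\end{equation}
The letter $K$ denotes a deterministic constant that may change from line to line. In Lemmas~\ref{lem:step}--\ref{lem:drift} it depends only on the system matrices, on $M,f,\delta,\nu$, and on a bound for \eqref{eq:stablepart} at the time $t$ in question. If $C_0\ne0$, it may also depend on the least eigenvalues of $\Sigma_0$ and $\Sigma_w$. This uniformity is needed for Theorem~\ref{thm:price}.

\subsection{Auxiliary Estimates}\label{sec:aux}
The first lemma says that later noise, whatever its size, is unlikely to cancel a predicted signal.

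\begin{lemma}[Small values]\label{lem:small}
Let $W=\mu+\Gamma\xi$ take values in a finite-dimensional normed space, with $\xi$ standard Gaussian. Then $\E\norm W^{-1/2}\le5\max(\norm\mu,\norm\Gamma)^{-1/2}$. Consequently, under a separated controller, if $s\ge t$ and $\phi$ is affine with $\Ic_t$-measurable coefficients, then
\begin{equation}\label{eq:small}
\E_t\norm{\phi(\xh_s)}^{-1/2}\le5^{s-t}\norm{\phi(\Psi_{s,t}\xh_t)}^{-1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Applying a suitable linear functional of norm one reduces the first claim to a scalar $W\sim\Nc(\mu,\sigma^2)$. The case $\sigma=0$ is trivial. Otherwise, put $b=\max(|\mu|,\sigma)$. The density of $W$ on $[-b/2,b/2]$ is at most $1/b$, so
$\E|W|^{-1/2}\le(4/b)(b/2)^{1/2}+(b/2)^{-1/2}\le5b^{-1/2}$.
For \eqref{eq:small}, let $W_i=\phi(\Psi_{s,i}\xh_i)$. Given $\Ic_i$, the variable $W_{i+1}$ is Gaussian with mean $W_i$. Apply the first claim $s-t$ times.
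\end{proof}

Define
\[
S_t:=I+\Sigma_t,\qquad\lambda_t:=\norm{S_t},\qquad d_t:=\det S_t,
\]
so that $1\le\lambda_t\le d_t\le\lambda_t^n$. Let $\kappa_t\ge1$ be the least number with $S_t\preceq\kappa_t(I+\Sigma_t^+)$. It measures how much the observation at time $t$ reduces uncertainty. Adding $I$ discounts very high precision, which the process noise can erase in one step.

\begin{lemma}[One filter step]\label{lem:step}
The following hold on every sample path.
\begin{enumerate}
\item $\lambda_{t+1}\le K\lambda_t$, \ $d_{t+1}\le Kd_t/\kappa_t$, \ and \ $S_{t+1}\succeq AS_tA^\T/(K\kappa_t)$.
\item $H_tS_tH_t^\T\preceq\kappa_t(I+H_tH_t^\T)$.
\item $\norm{G_t}^2\le K\norm{\Sigma_t}$, \ $\kappa_t\le1+K\norm{G_t}^2$, \ and \ $\norm{\Sigma_tH_t^\T}\le K\norm{G_t}(1+\norm{G_t}\norm{H_t})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $A$ is invertible, $S_{t+1}=I+\Sigma_w+A\Sigma_t^+A^\T$ lies between $K^{-1}$ and $K$ times $A(I+\Sigma_t^+)A^\T$. The eigenvalues of $S_t$ relative to $I+\Sigma_t^+$ are at least $1$, and the largest is $\kappa_t$. Hence $\det(I+\Sigma_t^+)\le d_t/\kappa_t$, and (a) follows. Part (b) follows from $H_t\Sigma_t^+H_t^\T\preceq\Sigma_z\preceq I$.

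The first two bounds in (c) follow from $G_tG_t^\T=A(\Sigma_t-\Sigma_t^+)A^\T$. Finally, $\Sigma_tH_t^\T=A^{-1}G_t(H_t\Sigma_tH_t^\T+\Sigma_z)^{1/2}$. So $b=\norm{\Sigma_tH_t^\T}$ satisfies $b^2\le K\norm{G_t}^2(1+\norm{H_t}b)$, which gives the last bound.
\end{proof}

For lower bounds, let $v$ be a unit vector with $Av=\alpha v$ and $C_0v=0$, and put $\iota_t:=v^*\Sigma_t^{-1}v$. From $\Sigma_{t+1}\succeq A\Sigma_t^+A^\T$ we obtain, under every admissible policy,
\begin{equation}\label{eq:info}
|\alpha|^2\iota_{t+1}\le\iota_t+\norm{\Sigma_z^{-1/2}D(u_t)v}^2,\qquad\norm{\Sigma_t}\ge1/\iota_t .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rand}}\label{sec:pf1}
Let $P$ be the orthogonal projection onto $\Yc^\perp$, so that $PH_t=PC_0$. If $\Hc=\{0\}$, then $(A,PC_0)$ is detectable. Since $H_t^\T\Sigma_z^{-1}H_t\succeq C_0^\T PC_0$, monotonicity of the Riccati recursion then bounds $\Sigma_t$ deterministically, and we can go directly to \eqref{eq:covmom} below. So assume $\Hc\ne\{0\}$.

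Define the excitation level
\[
\eps_t:=\min(1,\norm{\xh_t})\ \text{ if }C_0=0,\qquad\qquad\eps_t:=1\ \text{ if }C_0\ne0 .
\]
By \eqref{eq:small}, $\eps_t>0$ almost surely. We show that if $\lambda_t$ is large, then over a block of fixed length either $d_t$ falls or $\eps_t$ rises by a power of $\lambda_t$.

\paragraph{Setting up a block.}
If $C_0\ne0$, there is an integer $h$ such that
\begin{equation}\label{eq:wake}
\max_{0\le j<h}\norm{C(L_{t+j}\Psi_{t+j,t}\,x)}\ge1/K\qquad\text{for all $t$ and $x$}.
\end{equation}
Outside a large ball, this follows from \eqref{eq:se} with any fixed unit $v\in\Hc$. Inside that ball, the matrices converge uniformly to $C_0$ as $j\to\infty$. If $C_0=0$, put $h=0$. The block length is $N:=n+h+2\nu$.

Fix $t$ and condition on $\Ic_t$. Write $\lambda=\lambda_t$, and let $v$ be a measurably chosen unit top eigenvector of $S_t$. Put
\[
v_s:=A^{s-t}v,\qquad\Lambda:=\prod_{s=t}^{t+N-1}\kappa_s,\qquad\eta:=(\Lambda/\lambda)^{1/2}.
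\]
We have $S_t\succeq\lambda vv^\T$. Lemma~\ref{lem:step}(a),(b) therefore give, for $t\le s<t+N$,
\begin{equation}\label{eq:key}
\lambda\,H_sv_sv_s^\T H_s^\T\preceq K(\Lambda/\kappa_s)H_sS_sH_s^\T\preceq K\Lambda(I+H_sH_s^\T).
\end{equation}
Taking norms, first directly and then after multiplying by $P$ on both sides, we get
\begin{equation}\label{eq:blind}
\norm{H_sv_s}\le K\eta(1+\norm{\xh_s}),\qquad\norm{PC_0v_s}\le K\eta .
\end{equation}
By \eqref{eq:stablepart}, $\norm{\Pi v}\le K\lambda^{-1/2}$. The subspace $\Hc$ is the common kernel of $\Pi$ and the matrices $PC_0A^j$, $j<n$. Hence
\begin{equation}\label{eq:dist}
\dist(v,\Hc)\le K\eta,\qquad\text{and}\qquad\dist(v,\Hc)\le K\lambda^{-1/2}\ \text{ if }C_0=0 .
\end{equation}
Since $A$ is invertible and preserves $\Hc$, condition \eqref{eq:se} gives a constant $\delta_1>0$ such that, whenever $\dist(v,\Hc)\le\delta_1$,
\begin{equation}\label{eq:robust}
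\max_{0\le j<\nu}\norm{D(L_{s+j}\Psi_{s+j,s}\,g)v_{s+j}}\ge\delta_1\norm g\qquad\text{for all }g\text{ and }t\le s<t+N .
\end{equation}
Call the block \emph{hidden} if $\dist(v,\Hc)\le\delta_1$. This event is $\Ic_t$-measurable.

\paragraph{Three stopping times.}
In a hidden block, define the predicted visibility of $v$ by
\[
\Phi_s:=\max_{0\le j<\nu}\norm{C(L_{s+j}\Psi_{s+j,s}\xh_s)v_{s+j}} .
\]
By \eqref{eq:robust}, $\Phi_s\ge\delta_1\norm{\xh_s}-K\norm{C_0}$. In particular,
\begin{equation}\label{eq:xphi}
1+\norm{\xh_s}\le K(1+\Phi_s).
\end{equation}
There is an $\Ic_t$-measurable time $\tau_0\in[t,t+h]$ such that
\begin{equation}\label{eq:tau0}
\E_t\Phi_{\tau_0}^{-1/2}\le K\eps_t^{-1/2}.
\end{equation}
If $C_0=0$, take $\tau_0=t$. If $C_0\ne0$, then \eqref{eq:wake} and \eqref{eq:small} give an $\Ic_t$-measurable $s\in[t,t+h)$ with $\E_t\norm{H_s}^{-1/2}\le K$. Since $\Sigma_s\succeq I/K$, the last bound in Lemma~\ref{lem:step}(c) gives $\norm{G_s}\ge\min(1,\norm{H_s})/K$. By \eqref{eq:robust}, $\Phi_{s+1}$ is a norm of an affine function of $\xi_s$ whose linear part has norm at least $\delta_1\norm{G_s}$. Lemma~\ref{lem:small} now gives \eqref{eq:tau0} with $\tau_0=s+1$.

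For $i=1,2$, let $\tau_i=\tau_{i-1}+j$, where $j$ is the least index attaining the maximum in $\Phi_{\tau_{i-1}}$. Thus $\tau_i$ is known at time $\tau_{i-1}$, and $\tau_2<t+N$. Put $Y_i:=\Phi_{\tau_{i-1}}/\norm{H_{\tau_i}v_{\tau_i}}$, with $Y_i=0$ if the numerator vanishes. Applying \eqref{eq:small} at time $\tau_{i-1}$ gives
\begin{equation}\label{eq:Y}
\E_tY_i^{1/2}\le5^\nu .
\end{equation}

\begin{lemma}[The covariance falls]\label{lem:fall}
$\E_t\Lambda^{-1/8}\le K\lambda_t^{-1/16}\eps_t^{-1/8}$.
\end{lemma}
\begin{proof}
If the block is not hidden, \eqref{eq:dist} gives $\Lambda\ge\lambda/K$, which suffices. Suppose it is hidden. By \eqref{eq:blind} and \eqref{eq:xphi},
\[
\Phi_{\tau_0}\le K\eta Y_1(1+\Phi_{\tau_1}),\qquad\Phi_{\tau_1}\le K\eta Y_2(1+\norm{\xh_{\tau_2}}).
\]
These inequalities say that if $\eta$ is small, the estimate must grow by a factor of about $1/\eta$ twice in a row. The available noise is too small for that. Indeed, let $\Xi:=1+\sum_{s=t}^{t+N-1}\norm{\xi_s}$. Throughout the block $\norm{G_s}\le K\lambda^{1/2}$, so \eqref{eq:kf} and \eqref{eq:xphi} give
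\[
1+\norm{\xh_{\tau_2}}\le K\lambda^{1/2}\,\Xi\,(1+\Phi_{\tau_0}).
\]
Combine the three inequalities, using $\eta\le\Lambda\lambda^{-1/2}=\eta^2\lambda^{1/2}$. We obtain $\Phi_{\tau_0}\le K\Lambda\lambda^{-1/2}Y_1(1+Y_2)\,\Xi\,(1+\Phi_{\tau_0})$, that is,
\[
\Lambda^{-1}\le K\lambda^{-1/2}\,(1+\Phi_{\tau_0}^{-1})\,Y_1\,(1+Y_2)\,\Xi .
\]
Raise this to the power $1/8$, and apply H\"older's inequality to the four random factors, using \eqref{eq:tau0} and \eqref{eq:Y}.
\end{proof}

\begin{lemma}[The excitation rises]\label{lem:rise}
Let $C_0=0$, and put $a_s:=\min\{1,\max(\norm{\xh_s},\norm{G_s})\}\ge\eps_s$. Then
\begin{align}
\E_s\eps_{s'}^{-1/4}&\le K^{s'-s}a_s^{-1/4}\qquad\text{for }s<s',\label{eq:persist}\\
\E_t\eps_{t+N}^{-1/4}&\le K+K\lambda_t^{-1/8}\eps_t^{-1/4}.\label{eq:rise}
\end{align}
\end{lemma}
\begin{proof}
Let $Z_s:=\max(1,a_s/\eps_{s+1})$. Since $\xh_{s+1}=F_s\xh_s+G_s\xi_s$ and $\norm{F_s^{-1}}\le M$, Lemma~\ref{lem:small} gives $\E_sZ_s^{1/2}\le K$. Also $\eps_{s'}\ge a_s/(Z_s\cdots Z_{s'-1})$. The tower property and Jensen's inequality give \eqref{eq:persist}.

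If the block is not hidden, then $\lambda\le K$ by \eqref{eq:dist}, so \eqref{eq:rise} follows from \eqref{eq:persist}. Suppose it is hidden, and let $\bar a:=\max_{t\le s<t+N}a_s$. On the event $\bar a<1$, Lemma~\ref{lem:step}(c) gives $\Lambda\le K$. It also gives $\norm{\Sigma_sH_s^\T}\le K\bar a$ throughout the block, because $\norm{H_s}\le K\bar a$. Thus $\norm{H_sS_sH_s^\T}\le K\bar a^2$, and the first inequality of \eqref{eq:key} yields
\[
K\bar a\ge\lambda^{1/2}\norm{H_{\tau_1}v_{\tau_1}}=\lambda^{1/2}\Phi_t/Y_1\ge\delta_1\lambda^{1/2}\eps_t/Y_1 .
\]
So $1/\bar a\le1+KY_1\lambda^{-1/2}\eps_t^{-1}$, whether or not $\bar a<1$. Finally, $\eps_{t+N}\ge\bar a/(Z_t\cdots Z_{t+N-1})$. The Cauchy--Schwarz inequality and \eqref{eq:Y} give \eqref{eq:rise}.
\end{proof}

\begin{lemma}[Drift]\label{lem:drift}
For $q\ge1$, let $V_t:=d_t^{\,q}\eps_t^{-1/16}$. Then $\E_tV_{t+N}\le\frac12V_t+\exp(Kq^2)\,\eps_t^{-1/16}$.
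\end{lemma}
\begin{proof}
We claim that
\[
\E_t\big[\Lambda^{-1/16}(\eps_t/\eps_{t+N})^{1/16}\big]\le K\lambda^{-1/64}.
\]
If $\eps_t<\lambda^{-1/4}$, then $C_0=0$, and \eqref{eq:rise} gives $\E_t(\eps_t/\eps_{t+N})^{1/4}\le K\lambda^{-1/16}$. The claim follows from Jensen's inequality and $\Lambda\ge1$. If $\eps_t\ge\lambda^{-1/4}$, Lemma~\ref{lem:fall} gives $\E_t\Lambda^{-1/8}\le K\lambda^{-1/32}$. Moreover $\E_t(\eps_t/\eps_{t+N})^{1/8}\le K$, by \eqref{eq:persist} if $C_0=0$ and trivially otherwise. The claim then follows from the Cauchy--Schwarz inequality.

By Lemma~\ref{lem:step}(a), $d_{t+N}^{\,q}\le K^qd_t^{\,q}\Lambda^{-1/16}$. Hence $\E_tV_{t+N}\le K_1^q\lambda^{-1/64}V_t$ for a constant $K_1\ge2$ independent of $q$. If $\lambda\ge K_1^{128q}$, this is at most $V_t/2$. Otherwise $d_t\le K_1^{128nq}$, and it is at most $\exp(Kq^2)\eps_t^{-1/16}$.
\end{proof}

\paragraph{Proof of part (a).}
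It remains to bound $\beta_t:=\E\eps_t^{-1/4}$ when $C_0=0$. By \eqref{eq:persist}, $\beta_t\le K^t\eps_0^{-1/4}$. By \eqref{eq:rise}, there is a constant $\lambda_*$ such that
\begin{equation}\label{eq:beta}
\beta_{t+N}\le K+\tfrac12\beta_t+K\,\E\big[\eps_t^{-1/4}\mathbf 1\{\lambda_t\le\lambda_*\}\big].
\end{equation}
Choose $w\in(0,1]$ with $\Sigma_w\succeq wI$, and let $\ell$ be a unit left eigenvector of $A$ for an unstable eigenvalue. If $a_s^2<w/2$, then \eqref{eq:kf} gives $\ell^*\Sigma_{s+1}\ell\ge\ell^*\Sigma_s\ell+w/2$. Put $k=\lceil2\lambda_*/w\rceil$. If $t\ge k$ and $\lambda_t\le\lambda_*$, we must therefore have $a_s^2\ge w/2$ for some $s\in[t-k,t)$. Summing \eqref{eq:persist} over these $s$ gives
\begin{equation}\label{eq:quiet}
\E\big[\eps_t^{-1/4}\mathbf 1\{\lambda_t\le\lambda_*\}\big]\le kK^k(w/2)^{-1/8}\qquad\text{for }t\ge k .
\end{equation}
For the rest of this subsection, $K$ may depend on the covariances $\Sigma_0,\Sigma_w,\Sigma_z$. We conclude that $\sup_t\beta_t\le K\eps_0^{-1/4}$, and hence $\sup_t\E\eps_t^{-1/16}\le K\eps_0^{-1/16}$. The latter is trivial if $C_0\ne0$. Since $d_t\le K$ for $t<N$, iterating Lemma~\ref{lem:drift} gives
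\begin{equation}\label{eq:covmom}
\sup_t\E\lambda_t^q\le\exp(Kq^2)\,\eps_0^{-1/16}.
\end{equation}
Now $\xh_t=\Psi_{t,0}\xh_0+\sum_{s<t}\Psi_{t,s+1}G_s\xi_s$. By Minkowski's inequality and Lemma~\ref{lem:step}(c),
\begin{equation}\label{eq:mink}
(\E\norm{\xh_t}^q)^{1/q}\le Mf^t\norm{\xh_0}+K\sqrt q\,\sum_{s<t}f^{t-s}(\E\norm{\Sigma_s}^{q/2})^{1/q}.
\end{equation}
Together with $x_t\mid\Ic_t\sim\Nc(\xh_t,\Sigma_t)$, this yields
\begin{equation}\label{eq:final}
\sup_t\E\big[\norm{x_t}^q+\norm{u_t}^q+\norm{\Sigma_t}^q\big]\le\exp(Kq^2)\big(\norm{\xh_0}^q+\eps_0^{-1/16}\big),
\end{equation}
with $K$ independent of $\xh_0$. This proves the moment bound. The tail bound follows from Markov's inequality with $q=(\log r)/(2K)$. \qed

\paragraph{Proof of part (b).}
By (a), the event $\norm{\xh_t}+\lambda_t\le K$ has probability at least $1/2$ for every $t$, for a suitable $K$. On this event, Lemma~\ref{lem:step} gives $\norm{G_{t+j}}\le Kb^j$ for a constant $b>1$. Independently of $\Ic_t$, with probability at least $\exp(-Kk^2)$, we have $\norm{\xi_{t+j}}\le(f/b)^j$ for all $j<k$. On both events, $\norm{\xh_{t+j}}\le K(1+j)f^j$ for $j\le k$.

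Since $\iota_t\le K$, inequality \eqref{eq:info} then gives $\norm{\Sigma_{t+k}}\ge\gamma^k/K$ for a constant $\gamma>1$. A Gaussian vector with covariance $\Sigma$ and any mean has norm greater than $\norm\Sigma^{1/2}$ with probability at least $\Pb(|\Nc(0,1)|>1)$. Choosing $k$ of order $\log r$ completes the proof. \qed

\paragraph{Proof of Corollary~\ref{cor:rand}.}
Condition on $\zeta\ne0$, and let $\Pb_\zeta$ be the law of the closed loop when $x_0\sim\Nc(\zeta,\Sigma_0)$. The bound \eqref{eq:final} applies under $\Pb_\zeta$. The true law has a density with respect to $\Pb_\zeta$, namely the ratio of the two densities of $x_0$. Its $L^{3/2}(\Pb_\zeta)$ norm is $\exp(\Delta^2/4)$, where $\Delta=\norm{\Sigma_0^{-1/2}(\zeta-\xh_0)}$. By H\"older's inequality, the conditional moments of order $q$ are at most
\[
\exp(Kq^2+\Delta^2/4)\,\big(1+\norm\zeta^q+\norm\zeta^{-1/48}\big).
\]
This is integrable against the density of $\zeta$, which is proportional to $\exp(-\Delta^2/2)$. \qed

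\subsection{Proof of Proposition~\ref{prop:gains}}\label{sec:pfprop}
The LQR closed-loop matrix $F$ is invertible and is a contraction in a suitable norm. So all gain sequences in a small ball around $L$ satisfy the requirements of Definition~\ref{def:se} other than \eqref{eq:se}, with common constants. We only need to check \eqref{eq:se}, and may assume $\Hc\ne\{0\}$.

\textbf{(a)} Let $g\ne0$ and $0\neq v\in\Hc$. The pair $(F,L)$ is observable and $F$ is invertible, so $LF^jg\ne0$ for infinitely many $j$. Some coordinate of $C_1A^jv$ is a nonzero linear recurrence sequence whose characteristic roots are unstable eigenvalues of $A$. By the Skolem--Mahler--Lech theorem \cite{everest}, a nonzero linear recurrence sequence with nonzero roots, no two of which have a root of unity as their ratio, has finitely many zeros. Hence $(LF^jg)C_1A^jv\ne0$ for some $j$. For the last claim, an eigenvector of $A$ in $\ker L$ is an eigenvector of $F$, so it lies in $E_-$.

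\textbf{(b)} Let $\mathcal G$ be the set of $u$ for which $(A_\Hc,D(u))$ is observable. If the unstable eigenvalues have geometric multiplicity one, then $A_\Hc$ has finitely many eigenvectors $v$ up to scaling. Each equation $D(u)v=0$ defines a proper subspace, so $\mathcal G\ne\emptyset$. In any case, $\mathcal G$ is the complement of an algebraic set, so it is open and dense once it is nonempty.

For an arbitrary $p\times n$ matrix $L$, consider the linear system on $\R^n\otimes\Hc$ with state matrix $(A+BL)\otimes A_\Hc$ and output map $g\otimes v\mapsto D(Lg)v$. Let $\pi(L)$ be the sum of the squared maximal minors of its observability matrix. This is a polynomial in $L$. If $\pi(L)\ne0$, then \eqref{eq:se} holds for the constant gain $L$.

Let $r=\operatorname{rank}B$. We first construct $L_\circ$ of rank at most $r$ with $\pi(L_\circ)\ne0$, by eigenstructure assignment \cite{moore}. Choose a complement $\mathcal U$ of $\ker B$ that meets $\mathcal G$. Then $\mathcal G\cap\mathcal U$ is dense in $\mathcal U$. The vectors $(\varphi I-A)^{-1}Bu$, with $u\in\mathcal G\cap\mathcal U$ and real $\varphi$ outside any given finite set, span $\R^n$. Otherwise some $\ell\ne0$ would satisfy $\ell^\T(\varphi I-A)^{-1}B\equiv0$, contradicting controllability. We can therefore choose a basis
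\[
g_i=(\varphi_iI-A)^{-1}Bu^{(i)},\qquad u^{(i)}\in\mathcal G\cap\mathcal U,\qquad i=1,\dots,n,
\]
one vector at a time, so that $\varphi_i\ne0$ and the matrices $\varphi_iA_\Hc$ have pairwise disjoint spectra. Define $L_\circ g_i=u^{(i)}$. Then $(A+BL_\circ)g_i=\varphi_ig_i$. Every eigenvector of $(A+BL_\circ)\otimes A_\Hc$ has the form $g_i\otimes v$, with $v$ an eigenvector of $A_\Hc$. Its output is $D(u^{(i)})v\ne0$. The Hautus test gives $\pi(L_\circ)\ne0$.

Next, the matrices $WB^\T X$, with $W$ and $X$ symmetric, are dense among the $p\times n$ matrices of rank at most $r$. By congruences, it suffices to check this for $B=\left[\begin{smallmatrix}I_r&0\\0&0\end{smallmatrix}\right]$, where
\[
WB^\T X=\begin{bmatrix}W_{11}\\W_{21}\end{bmatrix}\begin{bmatrix}X_{11}&X_{12}\end{bmatrix}.
\]
Every real square matrix is a product of two real symmetric matrices (Frobenius; see \cite{bosch}). So this formula produces every matrix of rank $r$ whose leading $r\times r$ block is invertible.

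Now consider the rational function $(X,R)\mapsto\pi(-(R+B^\T XB)^{-1}B^\T XA)$ on pairs of symmetric matrices. If it vanished identically, then $\pi(WB^\T XA)=0$ for all symmetric $W,X$. As $A$ is invertible, $\pi$ would vanish on all matrices of rank at most $r$, including $L_\circ$. So the zero set of this function is a null set. By \eqref{eq:lqr}, the exceptional weights lie in its image under the smooth map $(X,R)\mapsto(Q,R)$. This map acts between spaces of equal dimension, so the image is also null.

\textbf{(c)} We count dimensions, as in generic observability arguments \cite{sontag}. Put $\nu_0=2n^2$. Consider gains $L_0,\dots,L_{\nu_0-1}$ in a small open ball around $L$, and unit vectors $g\in\R^n$, $v\in\Hc$, such that
\[
D(L_j\Psi_{j,0}\,g)A^jv=0\qquad\text{for all }j<\nu_0 .
\]
These tuples form a semialgebraic set. Fix $(g,v)$. By observability of $(A_\Hc,\bar C)$, the map $u\mapsto D(u)A^jv$ is nonzero for at least one of any $n$ consecutive indices $j$. Since $\Psi_{j,0}g\ne0$, each such index imposes a nontrivial linear equation on $L_j$, given the earlier gains. So the fiber over $(g,v)$ has codimension at least $2n$. The pairs $(g,v)$ form a set of dimension at most $2n-2$. The projection onto the gains therefore has positive codimension. Choose gains outside it and repeat them periodically. Compactness gives \eqref{eq:se} at the start of each period. Invertibility of $A$ and $F_t$ then gives it at all times, with $\nu=2\nu_0$. \qed

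\subsection{Proof of Theorem~\ref{thm:sep}}\label{sec:pf2}
Each of (c) and (d) implies (a), since finiteness of the cost does not depend on the choice of $Q,R\succ0$.

Suppose (b) fails, and let $\Sigma_w\succeq wI$ with $w>0$. If a unit left eigenvector $\ell$ with an unstable eigenvalue satisfies $\ell^*B=0$, then $\E|\ell^*x_t|^2\ge wt$ under every policy. Otherwise, a unit eigenvector $v$ with an unstable eigenvalue satisfies $C(u)v=0$ for all $u$. Recall that for $S\succ0$, we have $S\succeq b\,vv^*$ exactly when $b\le1/(v^*S^{-1}v)$. Thus $\Sigma_t^+\succeq vv^*/\iota_t$, and so $1/\iota_{t+1}\ge1/\iota_t+w$. In both cases $\E\norm{x_t}^2\ge wt$, so (a) fails.

Suppose (b) holds. If an eigenvector $v$ of $A_\Hc$ had $\bar Cv=0$, the absence of cross-talk would give $C_0v=0$, contradicting detectability. So $(A_\Hc,\bar C)$ is observable. Proposition~\ref{prop:gains} and Theorem~\ref{thm:main} give (c), and under the additional hypotheses, the first claim of (d).

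For the finite horizon, let $L$ be self-exciting. Since \eqref{eq:se} involves only $\nu$ consecutive gains, all sequences in a small ball around $L$ are self-exciting with common constants. The finite-horizon gains lie in this ball except during the last $T_0$ steps, where $T_0$ does not depend on $T$. Theorem~\ref{thm:main} applies up to that time. In each remaining step, the gain is bounded and $\lambda_t$ grows by at most a constant factor. By \eqref{eq:kf}, these steps only change $K$. \qed

\subsection{Proof of Theorem~\ref{thm:price}}\label{sec:pf3}
Here $K$ does not depend on $\sigma_w$, $\sigma_z$ or the prior. Since $\Sigma_t\succeq\sigma_w^2I$ for $t\ge1$, we always have $J^\star\ge\sigma_w^2/K$. If $\rho(A)<1$, then $\norm{\Sigma_t}\le K\sigma_w^2$ for all large $t$, and \eqref{eq:mink} gives (c).

\textbf{Lower bound in (a).} Use \eqref{eq:info} with $|\alpha|>1$, for any policy with finite cost $J$. Summing over $t<T$ gives
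\[
(|\alpha|^2-1)\sum_{t<T}\iota_t\le|\alpha|^2\iota_0+K\sigma_z^{-2}\sum_{t<T}\norm{u_t}^2 .
\]
So $\limsup_T\frac1T\sum_{t<T}\E\iota_t\le KJ/\sigma_z^2$. Since $\E\norm{x_t}^2\ge\E[1/\iota_t]$, Jensen's inequality gives $J\ge\sigma_z^2/(KJ)$. Hence $J^\star\ge\sigma_z/K$.

\textbf{Upper bound in (a).} Divide $x$ and $u$ by $(\sigma_w^2+\sigma_z)^{1/2}$, and $y$ by $\sigma_w^2+\sigma_z$. Because $C_0=0$, this leaves the system matrices and the gain unchanged. So we may assume $\sigma_w^2+\sigma_z=1$, and must show $J^{\rm LQG}\le K$.

For all large $t$, the right side of \eqref{eq:stablepart} is at most a constant depending only on $A$. Thus Lemmas~\ref{lem:step}--\ref{lem:drift} and \eqref{eq:beta} hold for large $t$ with constants independent of the noise and the prior. The bound \eqref{eq:persist} does not use \eqref{eq:stablepart}, and holds with such a constant at all times. Let $\beta:=\limsup_t\beta_t$, which is finite by the proof of Theorem~\ref{thm:main}. Lemma~\ref{lem:drift}, Jensen's inequality and \eqref{eq:mink} give
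\begin{equation}\label{eq:boot}
\limsup_t\E\big[\lambda_t^q+\norm{\xh_t}^{2q}\big]\le\exp(Kq^2)\,\beta^{1/4}.
\end{equation}
It suffices to show $\beta\le K$. If $\sigma_w^2\ge1/2$, this follows from \eqref{eq:beta} and \eqref{eq:quiet} with $w=1/2$.

Otherwise $\sigma_z\ge1/2$, and \eqref{eq:info} gives
\[
1/\lambda_t\le|\alpha|^{-2t}\iota_0+K\sum_{j=1}^t|\alpha|^{-2j}\norm{\xh_{t-j}}^2 .
\]
So there is a constant $c\in(0,1)$ such that, for large $t$, the event $\lambda_t\le\lambda_*$ forces $\norm{\xh_{t-j}}^2\ge c|\alpha|^j$ for some $1\le j\le t$. By \eqref{eq:persist} and Markov's inequality,
\[
\E\big[\eps_t^{-1/4}\mathbf 1\{\lambda_t\le\lambda_*\}\big]\le\sum_{j=1}^tK_2^j\,(c|\alpha|^j)^{-q}\,\E\norm{\xh_{t-j}}^{2q},
\]
where $K_2$ does not depend on $q$. Fix $q\ge1$ with $|\alpha|^q\ge2K_2$. The moments on the right are bounded in time by Theorem~\ref{thm:main}, so we may take the upper limit inside the sum. Then \eqref{eq:beta} and \eqref{eq:boot} give $\beta\le K+\frac12\beta+K\beta^{1/4}$. Hence $\beta\le K$.

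\textbf{The LQG controller in (b).} Choose a norm $\norm\cdot_*$ in which $F$ has norm $f_*<1$. The definition of $G_t$ gives $\norm{G_t}\le K\norm{\Sigma_t}\norm{\xh_t}_*/\sigma_z$. By Jensen's inequality and $\log b\le b-1$,
\[
\E_t\log\norm{\xh_{t+1}}_*\le\log\norm{\xh_t}_*-(1-f_*)+K\norm{\Sigma_t}/\sigma_z .
\]
Both $\beta_t$ and $\E\norm{\xh_t}$ are bounded in time, so $\E\log\norm{\xh_t}_*$ is bounded. Averaging gives $\liminf_T\frac1T\sum_{t<T}\E\norm{\Sigma_t}\ge\sigma_z/K$. Hence $J^{\rm LQG}\ge\sigma_z/K$.

\textbf{The optimal cost in (b).} Fix $\theta>0$, and choose a period $T_1>np$ with $\norm{F^{T_1-np}A^{np}}<1$. In each period, apply each of the inputs $\theta e_1,\dots,\theta e_p$ for $n$ consecutive steps, and then apply $L\xh_t$ for the remaining steps. By \eqref{eq:kf} and $\norm{G_t}^2\le K\norm{\Sigma_t}$, this policy has cost at most $K(\theta^2+\limsup_t\E\tr\Sigma_t)$. Since $\theta$ is arbitrary, it suffices to show that this upper limit tends to zero with $\sigma_w$. As $\Sigma_{t+1}\preceq A\Sigma_tA^\T+\sigma_w^2I$, we may restrict $t$ to multiples of $T_1$.

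Let $O$ stack the matrices $C_kA^{(k-1)n+j}$ for $1\le k\le p$ and $0\le j<n$. If $Ov=0$, then $\bar CA^jv=0$ for all $j$, by the Cayley--Hamilton theorem and invertibility of $A$. So \eqref{eq:se} shows that $O$ is injective on $E_+$. The eigenvalues of $A$ on $E_+$ have modulus one, so $A^{-iT_1}v\not\to0$ for nonzero $v\in E_+$. By compactness,
\[
\gamma_r:=\min_{v\in E_+,\ \norm v=1}\ \sum_{i=1}^r\norm{OA^{-iT_1}v}^2\longrightarrow\infty\qquad\text{as }r\to\infty .
\]
Let $\tilde x_0=x_0$ and $\tilde x_{t+1}=A\tilde x_t+w_t$. The controller knows $x_t-\tilde x_t$, and $\limsup_t\E\norm{\Pi\tilde x_t}^2\le K\sigma_w^2$. After known terms are subtracted, the probing outputs from the $i$-th preceding period equal
$\theta OA^{-iT_1}(I-\Pi)\tilde x_t$
plus measurement noise plus a remainder. The remainder comes from the stable states and the intervening process noise. For fixed $r,\theta$ and $i\le r$, its mean square is $O(\sigma_w^2)$ for large $t$. The Kalman estimate is at least as accurate in mean square as least squares on these $r$ periods, so
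\[
\limsup_{t\to\infty,\ T_1\mid t}\E\tr\Sigma_t\le\frac{n\sigma_z^2}{\theta^2\gamma_r}+K_{r,\theta}\,\sigma_w^2 .
\]
Let $\sigma_w\to0$ and then $r\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:counter}}\label{sec:pf4}
Consider the policy with $u_t=0$ at even times and $u_t=-2(\xh_t)_1$ at odd times. It has $\Sigma_t^+\preceq I$ at even times, so $\Sigma_t$ is bounded. Its two-step closed-loop matrix is $\operatorname{diag}(0,1/4)$. Hence $J^\star<\infty$.

The LQR gain is $L=[-(1+\sqrt5)/2,\ 0]$, and $LF=\varphi L$ with $\varphi=(3-\sqrt5)/2>1/3$. Put $s_t:=(\Sigma_t)_{11}$ and $\omega_t:=(e_1^\T\Sigma_t^{-1}e_1)^{1/2}$. Then $\Sigma_t\succeq I$, $\omega_t\le1$, $s_t\ge\omega_t^{-2}$ and $s_{t+1}\le5s_t$.

First, a large input yields little information about the first state. We have
\[
\omega_{t+1}^2=\min_{\zeta\in\R^2}\big\{\zeta^\T\Sigma_t^{-1}\zeta+\norm{H_t\zeta}^2+\norm{e_1-A\zeta}^2\big\}.
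\]
For $u_t\ne0$, take $\zeta=\frac12(e_1-e_2/(cu_t))$. Then $H_t\zeta=-e_2/(2cu_t)$ and $e_1-A\zeta=e_2/(4cu_t)$. Therefore
\begin{equation}\label{eq:omega}
\omega_{t+1}\le\frac{\omega_t}2+\frac2{c|u_t|}.
\end{equation}

Second, the input tends to stay large. The output determines $(y_t)_1-cu_t(y_t)_2$, which equals $(x_t)_1$ plus noise of variance $1+c^2u_t^2$. Hence $(\Sigma_t-\Sigma_t^+)_{11}\ge s_t^2/(s_t+1+c^2u_t^2)$. Given $\Ic_t$, the input $u_{t+1}$ is therefore Gaussian with mean $\varphi u_t$ and variance $\sigma^2\ge s_t^2/(2s_t+c^2u_t^2)$. If $u_t^2\le s_t/c$, then $\sigma^2\ge s_t/(3c)$. Otherwise $|\varphi u_t|\ge\frac13(s_t/c)^{1/2}$. In both cases,
\[
\max(|\varphi u_t|,\sigma)\ge\frac13\Big(\frac{s_t}c\Big)^{1/2}\ge\frac1{7\sqrt c\;\omega_{t+1}}.
\]
Since $\omega_{t+1}$ is $\Ic_t$-measurable, \eqref{eq:omega} and Lemma~\ref{lem:small} give
\[
\E_t\omega_{t+2}^{1/2}\le\big(2^{-1/2}+5\sqrt{14}\,c^{-1/4}\big)\,\omega_{t+1}^{1/2}\le0.9\,\omega_{t+1}^{1/2}.
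\]
Thus $\E\norm{\Sigma_t}^{-1/4}\le\E\omega_t^{1/2}\le0.9^{t-1}$. Since $0.9^{-4}>3/2$, Jensen's inequality gives the bound on $\E\norm{x_t}^2$. Markov's inequality and the Borel--Cantelli lemma give the almost sure bound. \qed

\section{Examples}
\subsection{Scalar Systems}
Let $n=m=p=1$, with $A,B,C_1\ne0$. The LQR gain is nonzero, so it is self-exciting for all $Q,R$ and $C_0$. When $C_0=0$, the mechanism is visible in the multiplicative recursion used in \cite{gaps}:
\[
\xh_{t+1}=\xh_t\Bigg(F+\frac{AC_1L\,\Sigma_t}{\sqrt{\Sigma_z+C_1^2L^2\xh_t^2\Sigma_t}}\ \xi_t\Bigg).
\]
For $|A|<1$ the covariance is bounded, and the estimate can die out. For $|A|\ge1$ the covariance keeps growing while the estimate is small, until the random multiplier pushes the estimate away from zero.

\subsection{The Double Integrator}
The double integrator of \cite{source}, with step $\Delta>0$, is
\[
A=\begin{bmatrix}1&\Delta\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\\Delta\end{bmatrix},\qquad C(u)=(c_0+c_1u)\begin{bmatrix}1&0\end{bmatrix},\qquad c_1\ne0 .
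\]
Proposition~\ref{prop:gains}(a) applies for all $Q,R$. With a nondegenerate prior, or with the random initialization used in that experiment, all moments of the state and of the filter covariance are bounded uniformly in the horizon. The covariance growth reported there is thus not an instability, although it can be expensive. For $c_0=0$, Theorem~\ref{thm:price}(b) shows that $J^{\rm LQG}/J^\star\to\infty$ as the process noise vanishes.

\subsection{Exceptional Weights}\label{sec:exc}
Let $A=\operatorname{diag}(2,1/2)$, $B=\Sigma_0=\Sigma_w=I_2$, $\xh_0\ne0$ and $y_t=(u_t)_2(x_t)_1+z_t$. By Theorem~\ref{thm:sep}, the LQG controller is stable for almost every $(Q,R)$. If $Q$ and $R$ are diagonal, however, then so are $L$ and $\Sigma_t$. The coordinate $(\xh_t)_2$ then receives no innovations, and $(u_t)_2$ decays geometrically. By \eqref{eq:info}, the covariance diverges exponentially. An arbitrarily small generic perturbation of the weights restores stability.

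\section{Conclusion and Discussion}
Under bilinear observations, separating estimation from control sacrifices optimality, but for a broad class of plants it preserves stability. The filter covariance acts as a gain that restores excitation whenever it is lost. For purely bilinear observations of a strictly unstable plant, the price is a log-normal tail and at most a constant factor in cost. For a marginally unstable plant, the cost ratio is unbounded. The LQG controller can also fail when weights decouple the sensor from the unstable modes, or when large inputs corrupt a linear measurement.

Several questions remain. First, our constants depend on the plant and are not explicit, so Theorem~\ref{thm:price} gives no dimension-free approximation ratio. Second, we assume that $A$ is invertible, and our statement for almost every cost needs the hypotheses of Proposition~\ref{prop:gains}(b). For general stabilizable plants without cross-talk, we prove stability only after a small periodic perturbation of the gain. Lastly, with cross-talk we have a sufficient condition and a counterexample for one choice of weights, but no exact criterion.

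\end{document}
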